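# Sharp Nonasymptotic μP Theory at Every Depth: The Width Needed for a Given Accuracy and Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Maximal Update Parameterization (μP), a network trained for $T$ steps approaches a deterministic limit as its width $m$ grows. We determine how likely it is to miss that limit by more than $\varepsilon$. For any depth, any input dimension, and any smooth activation of growth order $k\ge1$, this probability is at most $C\exp(-c\min\{m\varepsilon^2,(m\varepsilon)^{2/D}\})$. Here $D=(k+1)k^T$ for one hidden layer, and $D=2k^2(2k-1)^{T-1}$ for every larger depth. No Gram matrix is assumed invertible. For linear, tanh and GELU networks the tail is Gaussian. For every polynomial activation, every depth and generic data, we prove a matching lower bound. In the non-Gaussian regime we also find the exact constant in the exponent, which is attained by one atypical neuron. For these networks, accuracy $\varepsilon$ with confidence $1-\delta$ therefore takes width of order $\varepsilon^{-2}\log(1/\delta)+\varepsilon^{-1}\log^{D/2}(1/\delta)$.

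## 1 Introduction

Small networks are routinely used to choose hyperparameters and data mixtures for large ones (Yang et al., 2021). Under μP this practice has a theoretical basis: as the width grows, the training trajectory approaches a limit in which features are still learned (Yang & Hu, 2021). To use this fact, one needs to know how wide a network must be for a single run to follow the limit with prescribed accuracy and confidence.

Anonymous (2026, Theorem 4.1) gave a sufficient width for three scalar-input models under square loss: linear networks with one or two hidden layers, and quadratic networks with one hidden layer. With probability $1-\delta$, the output error over $T$ steps is at most
$$C_T\,m^{-1/2}\Big(1+\log\frac{2m(T+1)}{\delta}\Big)^{a_T},\qquad a_T=2\cdot7^{T+2}+1.\tag{1}$$
That paper presents $a_T$ only as a sufficient exponent and leaves deeper networks open. For deep networks, recent work gives a central limit theorem (Wen et al., 2026) and, for Lipschitz activations, a stretched-exponential failure probability at each fixed tolerance (Altrock & Dereich, 2026). These results do not determine the tail of the error.

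We determine it by writing each trained neuron exactly as a fixed function of a few independent Gaussian variables, some shared coefficients, and a small perturbation. The tail depends on how fast this function grows. Our contributions are as follows.

- **An upper bound at every depth.** Theorem 4.1 covers smooth activations of polynomial growth, vector inputs, minibatches and general losses. It has no $\log m$ factor, and its constants are uniform over bounded data.
- **Optimality.** Theorem 4.2 gives a matching lower bound for polynomial activations, and exact logarithmic asymptotics in the non-Gaussian regime. For errors below one, the best exponent in (1) is $1/2$ for the linear models and $3\cdot2^{T-2}$ for the quadratic model.
- **Applications.** At the cost of a polynomial prefactor, the bound holds for data and learning rates chosen after seeing the initialization. It also gives cross-width stability of domain reweighting at every depth.

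## 2 Related Work

**Width Limits under μP.** The infinite-width recursion in Appendix C is that of Yang & Hu (2021), in the response-function form of Bordelon & Pehlevan (2022). Chizat et al. (2024) obtain mean-square rates for three-layer linear networks. The central limit theorem of Wen et al. (2026) covers deep polynomial networks, so the typical scale $m^{-1/2}$ is known for them.

The closest tail bound for deep networks is that of Altrock & Dereich (2026). For globally Lipschitz activations, they obtain failure probability $C_\varepsilon\exp(-c_\varepsilon m^{a_\varepsilon})$ uniformly over compact input sets. They allow more general architectures and optimizers, and less smoothness, than we do. For the outputs of the Lipschitz networks treated here, we obtain the exponent $cm\varepsilon^2$. Agazzi et al. (2026) and Mosig García (2026) prove Wasserstein rates at initialization, and the latter also treats training in the NTK parameterization.

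**Gaussian Conditioning.** We use the conditioning method of Bolthausen (2014) and Bayati & Montanari (2011). Lemma B.2 is a version of the decomposition of Li & Wei (2022; 2024) for approximate message passing, and the use of Gaussian integration by parts to control its residual also comes from that literature. The concentration results of Rush & Venkataramanan (2018) concern Lipschitz updates. The backpropagation map $(r,h)\mapsto r\sigma'(h)$ is not Lipschitz unless $\sigma$ is affine.

**Large Deviations.** For independent sums, the transition from Gaussian deviations to one large summand goes back to Nagaev (1969); see also Brosset et al. (2020). Deriving tails of Gaussian polynomials from isoperimetry is an idea of Borell; see Ledoux (1990). Large deviations are known for trained one-hidden-layer networks (Hirsch & Willhalm, 2024), and for deep networks at initialization with activations of at most linear growth (Vogel, 2024). Our contribution is to reduce a trained deep network to an independent sum accurately enough to identify its tail.

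## 3 Preliminaries and Notations

**Computation Model.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\langle x,x'\rangle=x^\top x'/m$ on $\mathbb R^m$. A network with $L\ge1$ hidden layers has weights $U\in\mathbb R^{m\times d}$, $W^2,\dots,W^L\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$. At initialization all entries are independent. Those of $U_0,v_0$ are $N(0,1)$, and those of $W_0^\ell$ are $N(0,1/m)$.

Fix a horizon $T\ge1$ and a batch size $N$. The deterministic inputs $\xi_\alpha\in\mathbb R^d$ are indexed by $\alpha=(t,j)\in\{0,\dots,T\}\times\{1,\dots,N\}$, in lexicographic order. Put $J=N(T+1)$ and $t_\alpha=t$, and write $\beta\prec\alpha$ if $t_\beta<t_\alpha$. The forward and backward passes at time $t=t_\alpha$ are
$$h^1_\alpha=U_t\xi_\alpha,\quad x^\ell_\alpha=\sigma(h^\ell_\alpha),\quad h^{\ell+1}_\alpha=W_t^{\ell+1}x^\ell_\alpha,\quad g_\alpha=\langle v_t,x^L_\alpha\rangle,$$
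$$r^L_\alpha=v_t,\quad b^\ell_\alpha=r^\ell_\alpha\odot\sigma'(h^\ell_\alpha),\quad r^{\ell-1}_\alpha=(W_t^\ell)^\top b^\ell_\alpha .$$

**Gradient Descent under μP.** With sums over the batch $t_\beta=t$,
$$U_{t+1}=U_t+\sum_\beta a_\beta b^1_\beta\xi_\beta^\top,\quad W^\ell_{t+1}=W^\ell_t+\frac1m\sum_\beta a_\beta b^\ell_\beta(x^{\ell-1}_\beta)^\top,\quad v_{t+1}=v_t+\sum_\beta a_\beta x^L_\beta .$$
The coefficients are $(a_\beta)_{t_\beta=t}=\Psi_t((g_\beta)_{t_\beta=t})$, where $\Psi_t$ is minus the learning rate times the gradient of the loss in the outputs. Square loss with $N=1$ gives $a_t=\eta(y_t-g_t)$, the dynamics of Anonymous (2026). An input with $a_\beta=0$ serves as a test input.

**Assumptions.**

1. The activation is $C^4$ with polynomially bounded derivatives, and $|\sigma'(u)|\le C(1+|u|)^{k-1}$ for a real number $k\ge1$.
2. The inputs satisfy $|\xi_\alpha|\le\Xi$, and each $\Psi_t:\mathbb R^N\to\mathbb R^N$ is locally Lipschitz.

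The identity, tanh, GELU, SiLU and softplus satisfy Assumption 1 with $k=1$. A nonconstant polynomial satisfies it with $k$ equal to its degree.

Unless stated otherwise, positive constants $c,C$ depend only on $\sigma,k,L,T,N,\Xi$ and on bounds for the size and Lipschitz constants of the $\Psi_t$ on balls. In particular, they do not depend on $d$ or on the conditioning of the data.

## 4 Sharp Results for Nonasymptotic μP

Let $\bar g_\alpha$ be the infinite-width limit of $g_\alpha$, computed in Appendix C, and let $\mathcal E_m=\max_\alpha|g_\alpha-\bar g_\alpha|$. Define
$$D=\begin{cases}(k+1)k^T,&L=1,\\ 2k^2(2k-1)^{T-1},&L\ge2,\end{cases}\qquad I(m,\varepsilon)=\min\{m\varepsilon^2,(m\varepsilon)^{2/D}\}.$$

**Theorem 4.1 (Output concentration at every depth).** *Under Assumptions 1 and 2, for all $m\ge1$ and $0<\varepsilon\le1$,*
$$\mathbb P(\mathcal E_m>\varepsilon)\le C e^{-cI(m,\varepsilon)}.$$
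*For $k=1$, the right side is $Ce^{-cm\varepsilon^2}$.*

**Necessity of both regimes.** Neither term of $I$ can be improved.

**Theorem 4.2 (Matching lower bound and exact rate).** *Let $\sigma$ be a polynomial of degree $k\ge1$. Fix $L,T,d$, and use square loss with $N=1$ and any $\eta>0$. For all data $(\xi_t,y_t)_{t\le T}$ outside the zero set of a nonzero polynomial, the following hold, with constants that may depend on the data.*

*(a) There are $c,C,\varepsilon_0,m_0>0$ such that $\mathbb P(\mathcal E_m>\varepsilon)\ge ce^{-CI(m,\varepsilon)}$ for all $m\ge m_0$ and $0<\varepsilon\le\varepsilon_0$.*

*(b) Let $k\ge2$, and let $M>0$ be the constant defined in (12). If $\varepsilon_m\to0$ and $\varepsilon_m\,m^{(D-2)/(2D-2)}\to\infty$, then*
$$\log\mathbb P(\mathcal E_m>\varepsilon_m)=-\frac{1+o(1)}2\Big(\frac{m\varepsilon_m}{M}\Big)^{2/D}.$$

*Remark 4.3 (Required width).* In the setting of Theorem 4.2, for small $\varepsilon$ and $\delta$, the least width beyond which $\mathbb P(\mathcal E_m>\varepsilon)\le\delta$ is, up to constant factors,
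$$\frac{\log(1/\delta)}{\varepsilon^2}+\frac{\log^{D/2}(1/\delta)}{\varepsilon}.$$
For quadratic activation, $D=3\cdot2^T$ with one hidden layer, and $D=8\cdot3^{T-1}$ with any larger number.

*Remark 4.4 (The best exponent in (1)).* Put $p=\log(e/\delta)$. With probability $1-\delta$, Theorem 4.1 gives
$$\mathcal E_m\le C\big(\sqrt{p/m}+p^{D/2}/m\big)\le C'm^{-1/2}p^{D/4}$$
whenever the middle expression is at most one. No exponent $a<D/4$ can replace $a_T$ in (1). Indeed, for a fixed small $\varepsilon$, Theorem 4.2(a) gives $\mathbb P(\mathcal E_m>\varepsilon)>\delta$ with $\log(1/\delta)=O(m^{2/D})$, whereas $m^{-1/2}\log^a(m/\delta)\to0$. Appendix F improves (1) for the remaining values of $\delta$ as well.

**Data that depend on the initialization.** The bound (1) requires training data independent of the initial weights. This requirement can be removed.

**Corollary 4.5 (Uniformity over training runs).** *Under Assumption 1, let $a_\alpha=\eta_\alpha(y_\alpha-g_\alpha)$. With constants that also depend on $d$, for $0<\varepsilon\le1$,*
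$$\mathbb P\Big(\sup_{|\xi_\alpha|,|y_\alpha|,|\eta_\alpha|\le\Xi}\mathcal E_m>\varepsilon\Big)\le Cm^Ce^{-cI(m,\varepsilon)}.$$

## 5 Key Techniques and Proof Sketch

### 5.1 Key Challenges

Hypercontractivity, which underlies (1), uses the total degree of the output as a polynomial in the initial weights. That degree grows with depth, and it is undefined for activations such as tanh. Propagating errors from step to step loses a factor at each step, because backpropagation is not Lipschitz. Finally, the usual conditioning formulas invert Gram matrices, which can be singular or nearly so.

### 5.2 Proof Sketch for the Upper Bound

Gaussian conditioning assigns independent Gaussian *seeds* to the neurons. Each neuron's history is an explicit function of its seeds and of one row of a residual array $\Delta$ (Lemma D.1). No matrix is inverted.

By isoperimetry, with probability $1-e^{-p}$ the seed array lies within distance $\sqrt{2p}$ of a typical array. A displacement of this size changes the empirical mean of a function of growth order $n$ by at most a multiple of
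$$\rho_n:=\sqrt{p/m}+p^{n/2}/m.\tag{2}$$
The kernels and outputs have order at most $D$. The residual involves only averages of order $D/2+1$, and $\rho_{D/2+1}\le2\sqrt{p/m}$ when $p^{D/2}\le m$. Hence $|\Delta|\le C\sqrt p$. The residual can then be counted as part of the displacement, and the induction closes.

### 5.3 Proof Sketch for the Lower Bound

Suppose one neuron has time-zero seeds of size $R$. In the top layer, each step raises its size to the power $k$. In a lower layer, the neuron's activation also returns to it within the same step, through $W$ and then $W^\top$. Its gradient is then of order $\sigma(h)\sigma'(h)$, so each step after the first raises its size to the power $2k-1$. Further layers change the coefficient of this feedback but not its degree. The neuron moves the final output by order $R^D/m$, at probability cost $e^{-R^2/2}$. Appendix E proves this and rules out cancellation for generic data.

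## 6 Cross-Width Stability of Domain Reweighting

Split a fixed dataset of $N$ examples into domains with mean square losses $\ell_i$. The reweighting algorithm of Anonymous (2026) uses weights $\pi_i\propto e^{\lambda\ell_i}$ and is μP gradient descent on $\lambda^{-1}\log\sum_ie^{\lambda\ell_i}$. The following extends Theorem 6.1 of that paper beyond one hidden layer.

**Theorem 6.1.** *Under Assumption 1, for bounded data, fixed $\lambda,\eta$, any depth, widths $m_1\le m_2$ and $0<\varepsilon\le1$,*
$$\mathbb P\Big(\max_{t\le T}\|\pi_t^{(m_1)}-\pi_t^{(m_2)}\|_\infty>\varepsilon\Big)\le Ce^{-cI(m_1,\varepsilon)}.$$

*Proof.* Both $\Psi_t$ and $\pi_t$ are smooth functions of the $N$ outputs. So Assumption 2 holds, and $\pi_t$ is Lipschitz within distance one of the limiting outputs. Apply Theorem 4.1 at each width, with tolerance a small multiple of $\varepsilon$. ∎

## 7 Conclusion

For polynomial networks under μP, the finite-width error has a Gaussian regime and, when the degree exceeds one, a single-neuron regime. The exponent of the second regime grows geometrically with training time and is the same at all depths $L\ge2$. Smooth Lipschitz activations have Gaussian tails throughout $0<\varepsilon\le1$.

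**Limitations.** The horizon is fixed, and we do not track how $c$ and $C$ depend on $T$ and $L$. Some exponential dependence on $T$ is unavoidable (Anonymous, 2026, Theorem 4.3). The smoothness assumption excludes ReLU. The single-neuron lower bound is proved only for polynomial activations and batch size one. We report no experiments.

## A Comparison with Prior Work

| Work | Trained model | Guarantee |
|---|---|---|
| Anonymous (2026) | Scalar input; linear with $L\le2$, or quadratic with $L=1$ | Bound (1) |
| Wen et al. (2026) | Polynomial activation, any depth | Central limit theorem |
| Altrock & Dereich (2026) | Lipschitz activations, general architectures and optimizers | Failure probability $C_\varepsilon e^{-c_\varepsilon m^{a_\varepsilon}}$ |
| Theorem 4.1 | Smooth activation of polynomial growth, any depth | Failure probability $Ce^{-cI(m,\varepsilon)}$ |
| Theorem 4.2 | Polynomial activation, any depth, generic data | Matching lower bound; exact non-Gaussian rate |

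## B Technical Lemmas

We use Gaussian isoperimetry (Borell, 1975) in the following form. If $S$ is a standard Gaussian vector and $\mathcal G$ is a closed set with $\mathbb P(S\in\mathcal G)\ge1/2$, then
$$\mathbb P(\operatorname{dist}(S,\mathcal G)>R)\le e^{-R^2/2}.\tag{3}$$

**Lemma B.1 (Averages under arbitrary small perturbations).** *Let $S\in\mathbb R^{m\times j}$ have independent $N(0,1)$ entries and rows $S_i$. Let $\Theta$ be a compact cube, and let $F(\theta;s,u)$ be $C^1$ on $\Theta\times\mathbb R^j\times\mathbb R^j$. Suppose that, uniformly in $\theta$,*
$$|F|\le C_0(1+|s|+|u|)^n,\qquad|\nabla F|\le C_0(1+|s|+|u|)^{n'},\qquad 2\le n\le n'.$$
*For each $p\ge1$, with probability at least $1-e^{-p}$,*
$$\Big|\frac1m\sum_iF(\theta;S_i,\Delta_i)-\mathbb EF(\theta;S_1,0)\Big|\le C\rho_n$$
*simultaneously for all $\theta\in\Theta$ and all $\Delta\in\mathbb R^{m\times j}$ with $|\Delta|\le C_0\sqrt p$. The constant $C$ does not depend on $m$ or $p$.*

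*Proof.* Let $\Phi(\theta)$ be the centered average with $\Delta=0$. Fix $q>\max\{2,\dim\Theta\}$. Morrey's inequality gives
$$\sup_\Theta|\Phi|^q\le C\int_\Theta(|\Phi|^q+|\nabla\Phi|^q).$$
Both $\Phi$ and $\nabla\Phi$ are averages of independent centered variables with bounded $q$-th moments. By the Marcinkiewicz–Zygmund inequality, $\mathbb E\sup|\Phi|^q\le Cm^{-q/2}$. So, for large $C$, the closed set $\mathcal G$ of arrays satisfying
$$\sup_\Theta|\Phi|\le Cm^{-1/2},\qquad\sum_i(1+|S_i|)^{2n'}\le Cm$$
has probability at least $1/2$. By (3), with probability at least $1-e^{-p}$ we have $S=S^0+V$ with $S^0\in\mathcal G$ and $|V|\le\sqrt{2p}$.

For $\tau=|s'|+|u|$,
$$|F(\theta;s+s',u)-F(\theta;s,0)|\le C(1+|s|)^{n'}\tau+C\tau^n .$$
This follows from the gradient bound if $\tau\le1$, and from the bound on $|F|$ if $\tau>1$. Apply it with $(s,s',u)=(S_i^0,V_i,\Delta_i)$, so that $\sum_i\tau_i^2\le Cp$. The first terms sum to at most $C\sqrt{mp}$ by Cauchy–Schwarz. The second terms sum to at most $Cp^{n/2}$, since $n\ge2$. Divide by $m$. ∎

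The derivative exponent $n'$ affects only the constant in this lemma.

**Lemma B.2 (Gaussian seeds; cf. Li & Wei, 2022; 2024).** *Consider independent $m\times m$ matrices with independent $N(0,1/m)$ entries, queried in a fixed order. The queries to a matrix $W$ are products $We_\alpha$ and $W^\top f_\beta$, where each of the families $(e_\alpha)$ and $(f_\beta)$ is orthonormal for $\langle\cdot,\cdot\rangle$. Each direction is a measurable function of earlier answers and of side randomness independent of the matrices. For each matrix, take further independent $N(0,1/m)$ variables $\gamma_{\alpha\beta}$ and set*
$$Z_\alpha=We_\alpha+\sum_{f_\beta\text{ queried earlier}}\big(\gamma_{\alpha\beta}-\langle We_\alpha,f_\beta\rangle\big)f_\beta,$$
$$Y_\beta=W^\top f_\beta+\sum_{e_\alpha\text{ queried earlier}}\big(\gamma_{\alpha\beta}-\langle We_\alpha,f_\beta\rangle\big)e_\alpha .$$
*These vectors, over all matrices, are independent standard Gaussian vectors, independent of the side randomness. At any moment, with spans and sums over the directions already queried, every $x\in\operatorname{span}(e_\alpha)$ satisfies*
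$$Wx=\sum_\alpha\langle x,e_\alpha\rangle Z_\alpha+\sum_\beta\Big(\langle x,Y_\beta\rangle-\sum_\alpha\gamma_{\alpha\beta}\langle x,e_\alpha\rangle\Big)f_\beta.\tag{4}$$
*The same identity holds for $W^\top$, with $(e,Z)$ and $(f,Y)$ exchanged and $\gamma$ transposed.*

*Proof.* Let $\mathcal F$ be generated by the side randomness, the answers so far, and the $\gamma$'s used so far. Let $\Pi_e,\Pi_f$ project onto the orthogonal complements of the queried directions of $W$. Then $W-\Pi_fW\Pi_e$ is $\mathcal F$-measurable.

We claim that, given $\mathcal F$, the blocks $\Pi_fW\Pi_e$ of the different matrices are independent, each distributed as $\Pi_f\widetilde W\Pi_e$ with $\widetilde W$ a fresh copy. This holds initially. A new direction $e_\alpha$ is $\mathcal F$-measurable and satisfies $\Pi_ee_\alpha=e_\alpha$. Its answer reveals $\Pi_f\widetilde We_\alpha\sim N(0,\Pi_f)$, which is independent of $\Pi_f\widetilde W(\Pi_e-e_\alpha e_\alpha^\top/m)$. Queries $f_\beta$ are symmetric, so the claim follows by induction.

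Each $\gamma_{\alpha\beta}$ is used once, at the later of its two queries. Thus $Z_\alpha$ is $\Pi_fWe_\alpha$ plus a conditionally independent $N(0,\mathrm{Id}-\Pi_f)$ vector, and is standard Gaussian given $\mathcal F$. The same holds for $Y_\beta$. This proves independence.

It suffices to check (4) for $x=e_\alpha$. If $f_\beta$ was queried after $e_\alpha$, then $\langle e_\alpha,Y_\beta\rangle=\gamma_{\alpha\beta}$ and its term vanishes. If it was queried before, then $\langle e_\alpha,Y_\beta\rangle=\langle We_\alpha,f_\beta\rangle$. So (4) reduces to the definition of $Z_\alpha$. ∎

## C The Single-Neuron Recursion

Call a pair of $J\times J$ matrices $(A,B)$ *admissible* if:

- $A_{\alpha\beta}=0$ unless $\beta\prec\alpha$;
- $B_{\alpha\beta}=0$ unless $\beta\prec\alpha$, or $\beta=\alpha$ and $t_\alpha\ge1$.

Given such a pair and $z,w\in\mathbb R^J$, define scalars recursively by
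$$\mathsf h_\alpha=z_\alpha+\sum_\beta A_{\alpha\beta}\mathsf b_\beta,\quad\mathsf x_\alpha=\sigma(\mathsf h_\alpha),\quad\mathsf r_\alpha=w_\alpha+\sum_\beta B_{\alpha\beta}\mathsf x_\beta,\quad\mathsf b_\alpha=\mathsf r_\alpha\sigma'(\mathsf h_\alpha).\tag{5}$$

Layer $\ell$ has parameters $(A^\ell,B^\ell,K^\ell,Q^\ell)$. Write $\mathsf E_\ell$ for integration over independent $z\sim N(0,K^\ell)$ and $w\sim N(0,Q^\ell)$, with $(A,B)=(A^\ell,B^\ell)$. If the parameters are random, they are held fixed in this integral. With $a_{\alpha\beta}=a_\beta\mathbf 1_{\beta\prec\alpha}$, the limit is defined by
$$K^1_{\alpha\beta}=\xi_\alpha^\top\xi_\beta,\qquad A^1_{\alpha\beta}=a_{\alpha\beta}K^1_{\alpha\beta},\qquad Q^L_{\alpha\beta}=1,\qquad B^L_{\alpha\beta}=a_{\alpha\beta},\tag{6}$$
$$A^{\ell+1}_{\alpha\beta}=\mathsf E_\ell[\partial_{w_\beta}\mathsf x_\alpha]+a_{\alpha\beta}K^{\ell+1}_{\alpha\beta},\qquad B^{\ell-1}_{\alpha\beta}=\mathsf E_\ell[\partial_{z_\beta}\mathsf b_\alpha]+a_{\alpha\beta}Q^{\ell-1}_{\alpha\beta},\tag{7}$$
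$$K^{\ell+1}_{\alpha\beta}=\mathsf E_\ell[\mathsf x_\alpha\mathsf x_\beta],\qquad Q^{\ell-1}_{\alpha\beta}=\mathsf E_\ell[\mathsf b_\alpha\mathsf b_\beta],\qquad g_\alpha=\mathsf E_L[\mathsf r_\alpha\mathsf x_\alpha],\tag{8}$$
with $a$ obtained from $g$ through the $\Psi_t$. All layer indices lie in $\{1,\dots,L\}$.

These equations are solved in *stages*. At time $t$, the entries with $t_\alpha=t$ and $t_\beta\le t$ are computed in this order:

1. $(K^\ell,A^\ell)$ for $\ell=1,\dots,L$;
2. $(Q^L,B^L)$, then $g$ and $a$;
3. if $t<T$, $(Q^\ell,B^\ell)$ for $\ell=L-1,\dots,1$.

The matrices $K^\ell,Q^\ell$ are symmetric, and entries not yet computed are set to zero. The function $\mathsf x_\alpha$ involves only $z_\alpha$ and the $z_\beta,w_\beta$ with $\beta\prec\alpha$. The functions $\mathsf r_\alpha,\mathsf b_\alpha$ involve also $w_\alpha$. Hence each stage uses only quantities already computed.

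At time zero, $\mathsf E_\ell[\partial_{z_\alpha}\mathsf b_\alpha]=\mathsf E_\ell[w_\alpha\sigma''(z_\alpha)]=0$. It follows that (6) and (7) produce admissible pairs for any covariances. We denote the outputs of (6)–(8) by $\bar g_\alpha$.

A function has *order $n$* if it is bounded by $C(1+|z|+|w|)^n$, uniformly over bounded sets of admissible pairs. Put $n_0=1$ and $n_t=k(2k-1)^{t-1}$ for $t\ge1$.

**Lemma C.1 (Growth).** *Let $t=t_\alpha$. Then $\mathsf h_\alpha,\mathsf x_\alpha,\mathsf b_\alpha$ have orders $n_t,kn_t,n_{t+1}$. If $B$ has zero diagonal, as it does in layer $L$, then $\mathsf r_\alpha\mathsf x_\alpha$ has order $(k+1)k^t$.*

*Proof.* Assumption 1 gives $|\sigma(u)|\le C(1+|u|)^k$. At time zero, $\mathsf h_\alpha=z_\alpha$ and $\mathsf r_\alpha=w_\alpha$, so $\mathsf x_\alpha$ and $\mathsf b_\alpha$ have order $k=n_1$. For $t\ge1$, induction gives order $n_t$ for $\mathsf h_\alpha$. Then $\mathsf x_\alpha$ and $\mathsf r_\alpha$ have order $kn_t$, and $\mathsf b_\alpha$ has order $kn_t+(k-1)n_t=n_{t+1}$. If the diagonal of $B$ vanishes, the same induction gives order $k^t$ for $\mathsf h_\alpha,\mathsf r_\alpha$ and order $k^{t+1}$ for $\mathsf x_\alpha,\mathsf b_\alpha$. ∎

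For $L\ge2$ we have $D=2kn_T\ge(k+1)k^T$. So every $\mathsf x_\alpha$, and every $\mathsf b_\alpha$ with $t_\alpha<T$, then has order $D/2$. For every $L$, all integrands used in (8) have order $D$.

**Lemma C.2 (Stability).** *The solution of (6)–(8) is bounded by $C$. Suppose another family is bounded by $C_0$, has positive semidefinite covariances, and satisfies the same equations except for additive errors in (8), called* defects. *Up to any stage, the two families differ by at most $C(C_0)$ times the largest absolute defect up to that stage.*

*Proof.* The functions in (5) are $C^3$ in $(A,B,z,w)$, with derivatives polynomially bounded in $(z,w)$, locally uniformly in $(A,B)$. Each integrand $\phi$ in (7) and (8) is therefore $C^2$ with bounds of the same kind. For positive semidefinite $\Sigma_0,\Sigma_1$ and $\Sigma_u=(1-u)\Sigma_0+u\Sigma_1$, Gaussian interpolation gives
$$\mathbb E_{\Sigma_1}\phi-\mathbb E_{\Sigma_0}\phi=\frac12\int_0^1\mathbb E_{\Sigma_u}\operatorname{tr}\big[(\Sigma_1-\Sigma_0)\nabla^2\phi\big]\,du.\tag{9}$$
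This holds for singular covariances too. Each stage is thus bounded and Lipschitz on bounded sets, as a function of the earlier quantities and of $K^1$. Induct over the finitely many stages. ∎

## D Proof of the Upper Bound

Assume $m\ge J$. In this appendix, the symbols $A,B,K,Q,a,g$ refer to the finite network.

**Seeds.** As training proceeds, apply Gram–Schmidt for $\langle\cdot,\cdot\rangle$ to the vectors $x^\ell_\alpha$ with $\ell<L$, and to the vectors $b^{\ell+1}_\alpha$ with $t_\alpha<T$:
$$x^\ell_\alpha=\sum_{\beta\le\alpha}\Gamma^{\ell+1}_{\alpha\beta}e^\ell_\beta,\qquad b^{\ell+1}_\alpha=\sum_{\beta\le\alpha}\Lambda^\ell_{\alpha\beta}f^{\ell+1}_\beta .$$
If a vector lies in the span of the earlier directions, choose a new orthonormal direction measurably and give it coefficient zero. Training uses $W_0^{\ell+1}$ only through the queries $e^\ell_\beta$ and $f^{\ell+1}_\beta$. Lemma B.2, with side randomness $(U_0,v_0)$, supplies seeds $Z^{\ell+1}_\beta,Y^\ell_\beta$ and auxiliary variables $\gamma^{\ell+1}$.

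For the first layer, pad the inputs with zeros and $U_0$ with independent Gaussian columns, so that $d\ge J$. This does not change the outputs. Write $\xi_\alpha=\sum_{\beta\le\alpha}\Gamma^1_{\alpha\beta}u_\beta$ with $u_\beta$ orthonormal in $\mathbb R^d$, and set $Z^1_\beta=U_0u_\beta$.

For the top layer, set $Y^L_{(0,1)}=v_0$, and let $\Lambda^L$ have first column all ones and other columns zero. Fill in all unused seeds with independent Gaussians. The arrays $S^\ell=(Z^\ell,Y^\ell)\in\mathbb R^{m\times2J}$, for $1\le\ell\le L$, then have jointly independent $N(0,1)$ entries.

**Parameters and residuals.** Put $K^\ell=\Gamma^\ell(\Gamma^\ell)^\top$ and $Q^\ell=\Lambda^\ell(\Lambda^\ell)^\top$. Then $K^1,Q^L$ satisfy (6), and
$$K^{\ell+1}_{\alpha\beta}=\langle x^\ell_\alpha,x^\ell_\beta\rangle,\qquad Q^{\ell-1}_{\alpha\beta}=\langle b^\ell_\alpha,b^\ell_\beta\rangle,\qquad g_\alpha=\langle r^L_\alpha,x^L_\alpha\rangle .$$
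Define $A^\ell,B^\ell$ stage by stage from (6) and (7), using these covariances and the network's own coefficients $a$. The defects in (8) are then differences between empirical and Gaussian averages.

Define vectors in $\mathbb R^m$ by
$$z^\ell_\alpha=h^\ell_\alpha-\sum_\beta A^\ell_{\alpha\beta}b^\ell_\beta,\qquad w^\ell_\alpha=r^\ell_\alpha-\sum_\beta B^\ell_{\alpha\beta}x^\ell_\beta,$$
$$\Delta^{\ell,z}_\alpha=z^\ell_\alpha-\sum_\beta\Gamma^\ell_{\alpha\beta}Z^\ell_\beta,\qquad\Delta^{\ell,w}_\alpha=w^\ell_\alpha-\sum_\beta\Lambda^\ell_{\alpha\beta}Y^\ell_\beta .$$
Collect the residuals as the columns of $\Delta^\ell\in\mathbb R^{m\times2J}$. Columns of $\Delta^\ell$ and rows of $\Gamma^\ell,\Lambda^\ell$ that are not yet computed are set to zero.

**Lemma D.1 (Exact representation).** *Neuron $i$ of layer $\ell$ follows (5) with coefficients $(A^\ell,B^\ell)$, evaluated at $(z,w)=\operatorname{diag}(\Gamma^\ell,\Lambda^\ell)S^\ell_i+\Delta^\ell_i$. Moreover $\Delta^{1,z}=0$, $\Delta^{L,w}=0$, and*
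$$\Delta^{\ell+1,z}_\alpha=\sum_{t_\beta<t_\alpha}\Big(\langle x^\ell_\alpha,Y^\ell_\beta\rangle-\mathsf E_\ell[\mathsf x_\alpha\mathsf Y_\beta]-\sum_\nu\Gamma^{\ell+1}_{\alpha\nu}\gamma^{\ell+1}_{\nu\beta}\Big)f^{\ell+1}_\beta,\tag{10}$$
$$\Delta^{\ell-1,w}_\alpha=\sum_{t_\beta\le t_\alpha}\Big(\langle b^\ell_\alpha,Z^\ell_\beta\rangle-\mathsf E_\ell[\mathsf b_\alpha\mathsf Z_\beta]-\sum_\nu\Lambda^{\ell-1}_{\alpha\nu}\gamma^{\ell}_{\beta\nu}\Big)e^{\ell-1}_\beta.\tag{11}$$
*Here $\mathsf E_\ell$ is realized with $z=\Gamma^\ell\mathsf Z$ and $w=\Lambda^\ell\mathsf Y$, for independent standard Gaussian $\mathsf Z,\mathsf Y\in\mathbb R^J$.*

*Proof.* The first statement restates the definitions. Unrolling the updates of $U$ and $v$ gives $z^1_\alpha=U_0\xi_\alpha$ and $w^L_\alpha=v_0$, so these residuals vanish. Unrolling the update of $W^{\ell+1}$ gives
$$h^{\ell+1}_\alpha=W_0^{\ell+1}x^\ell_\alpha+\sum_\beta a_{\alpha\beta}K^{\ell+1}_{\alpha\beta}b^{\ell+1}_\beta .$$
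Gaussian integration by parts gives $\sum_\nu\Lambda^\ell_{\nu\beta}\mathsf E_\ell[\partial_{w_\nu}\mathsf x_\alpha]=\mathsf E_\ell[\mathsf x_\alpha\mathsf Y_\beta]$. Hence, by (7),
$$z^{\ell+1}_\alpha=W_0^{\ell+1}x^\ell_\alpha-\sum_{\nu\prec\alpha}\mathsf E_\ell[\partial_{w_\nu}\mathsf x_\alpha]\,b^{\ell+1}_\nu=W_0^{\ell+1}x^\ell_\alpha-\sum_{\beta\prec\alpha}\mathsf E_\ell[\mathsf x_\alpha\mathsf Y_\beta]\,f^{\ell+1}_\beta .$$
At this moment the queried directions $f_\beta^{\ell+1}$ are those with $\beta\prec\alpha$, so (4) gives (10). In the same way,
$$w^{\ell-1}_\alpha=(W_0^\ell)^\top b^\ell_\alpha-\sum_{t_\beta\le t_\alpha}\mathsf E_\ell[\mathsf b_\alpha\mathsf Z_\beta]\,e^{\ell-1}_\beta .$$
The queried directions $e_\beta^{\ell-1}$ are now those with $t_\beta\le t_\alpha$, and the transposed form of (4) gives (11). ∎

**Proposition D.2.** *Let $1\le p\le m^{2/D}$. With probability at least $1-Ce^{-p}$:*

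1. *all entries of $A^\ell,B^\ell,\Gamma^\ell,\Lambda^\ell,a,g$ are bounded by $C$, and $|\Delta^\ell|\le C\sqrt p$;*
2. *every defect in (8) is at most $C\rho_D$ in absolute value;*
3. *$A^\ell,B^\ell,K^\ell,Q^\ell,a,g$ are within $C\rho_D$ of the solution of (6)–(8).*

*Proof.* Since $D\ge2$ and $p^{D/2}\le m$, we have $\rho_D\le2$ and $\rho_{D/2+1}\le2\sqrt{p/m}$. After discarding probability $Ce^{-p}$, all $\gamma$'s are bounded by $C\sqrt{p/m}$.

We prove items 1 and 2 by induction over stages. Suppose item 1 holds so far with a deterministic constant $C_0$. The quantities given by (6) are then bounded, and their residuals vanish.

Consider a stage that computes $(K^{\ell+1},A^{\ell+1})$. Apply Lemma B.1 to $S^\ell$ and the integrands $\mathsf x_\alpha\mathsf x_\beta$ and $\mathsf x_\alpha\mathsf Y_\beta$, with $s=(\mathsf Z,\mathsf Y)$ and $(z,w)=\operatorname{diag}(\Gamma,\Lambda)s+u$. The parameter $\theta$ lists the free entries of $(A,B,\Gamma,\Lambda)$ and ranges over the cube of radius $C_0$. By Lemma C.1, the integrands have orders $D$ and $D/2+1$.

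Lemma B.1 is uniform in $\theta$ and $\Delta$, so it applies to the network's random values. Outside a further event of probability $Ce^{-p}$, Lemma D.1 therefore gives
$$|K^{\ell+1}_{\alpha\beta}-\mathsf E_\ell[\mathsf x_\alpha\mathsf x_\beta]|\le C\rho_D,\qquad|\langle x^\ell_\alpha,Y^\ell_\beta\rangle-\mathsf E_\ell[\mathsf x_\alpha\mathsf Y_\beta]|\le C\sqrt{p/m}.$$
The new entries of $K^{\ell+1}$ are thus bounded. So are the new rows of $\Gamma^{\ell+1}$, whose squared norms are $K^{\ell+1}_{\alpha\alpha}$, and the new entries of $A^{\ell+1}$, by (7). Since $|f_\beta^{\ell+1}|=\sqrt m$, (10) gives $|\Delta^{\ell+1,z}_\alpha|\le C\sqrt p$.

A backward stage is handled identically, using $\mathsf b_\alpha\mathsf b_\beta$, $\mathsf b_\alpha\mathsf Z_\beta$ and (11). At an output stage, use $\mathsf r_\alpha\mathsf x_\alpha$ on the cube where $B$ has zero diagonal. This bounds the defect by $C\rho_D$, and hence bounds $g_\alpha$ and $a_\alpha$. The number of stages is fixed, so items 1 and 2 follow. Lemma C.2 gives item 3. ∎

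**Proof of Theorem 4.1.** Take $p=cI(m,\varepsilon)$ with $c\le1$. Then $p\le m^{2/D}$ and $\rho_D\le2\sqrt c\,\varepsilon$. For small $c$, Proposition D.2 gives $\mathbb P(\mathcal E_m>\varepsilon)\le Ce^{-p}$. If $p<1$ or $m<J$, then $I(m,\varepsilon)$ is bounded and the claim holds after enlarging $C$. ∎

By Borel–Cantelli, $g_\alpha\to\bar g_\alpha$ almost surely. So $\bar g$ is the infinite-width μP limit that appears in (1).

## E Proof of the Lower Bound and the Exact Rate

We work in the setting of Theorem 4.2, index by $t$ in place of $\alpha$, and assume $\xi_0\ne0$. Constants may now depend on the data. Put
$$q_1=|\xi_0|^2,\qquad q_{\ell+1}=\mathbb E\,\sigma(\sqrt{q_\ell}\,Z)^2,\quad Z\sim N(0,1).$$
All $q_\ell$ are positive, since $\sigma$ is a nonconstant polynomial.

**Lemma E.1 (Gaussian lower bound).** *For large $m$ and all $\varepsilon>0$, $\mathbb P(\mathcal E_m>\varepsilon)\ge ce^{-Cm\varepsilon^2}$.*

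*Proof.* We have $\bar g_0=0$. Given $x_0^L$, the output $g_0$ is $N(0,\langle x^L_0,x^L_0\rangle/m)$. By the law of large numbers, applied layer by layer, $\langle x^L_0,x^L_0\rangle\to q_{L+1}$ in probability. So for large $m$ it exceeds $q_{L+1}/2$ with probability at least $1/2$. Now use $\mathbb P(|Z|>u)\ge ce^{-u^2}$. ∎

This proves Theorem 4.2 for $k=1$. The argument also applies to non-polynomial activations whenever $q_{L+1}>0$. From now on $k\ge2$, and $\sigma_k$ is the leading coefficient of $\sigma$.

### E.1 The Leading Polynomial

The functions in (5) are polynomials in $(z,w)$. A hat denotes the homogeneous part whose degree is the order found in the proof of Lemma C.1. These orders increase strictly with $t$, so only the latest term of each sum in (5) contributes to that part.

**One hidden layer.** We have $\hat{\mathsf h}_0=z_0$, $\hat{\mathsf r}_0=w_0$, and
$$\hat{\mathsf h}_{t+1}=k\sigma_kA^1_{t+1,t}\,\hat{\mathsf r}_t\hat{\mathsf h}_t^{k-1},\qquad\hat{\mathsf r}_{t+1}=\sigma_ka_t\hat{\mathsf h}_t^k .$$
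Hence the degree-$D$ part of $\mathsf r_T\mathsf x_T$ is $G_T(w_0z_0^k)^{k^T}$, where
$$G_0=\sigma_k,\qquad G_{t+1}=\sigma_k^2a_t(kA^1_{t+1,t})^kG_t^k .$$

**Two or more hidden layers.** In a layer $\ell<L$ we have $\hat{\mathsf b}_0=k\sigma_kw_0z_0^{k-1}$, and $\hat{\mathsf b}_t=k\sigma_k^2B^\ell_{tt}\hat{\mathsf h}_t^{2k-1}$ for $t\ge1$. Thus $\hat{\mathsf h}_t=H^\ell_t(w_0z_0^{k-1})^{n_t/k}$ for $t\ge1$, where
$$H^\ell_1=k\sigma_kA^\ell_{10},\qquad H^\ell_{t+1}=k\sigma_k^2A^\ell_{t+1,t}B^\ell_{tt}(H^\ell_t)^{2k-1}.$$
The degree-$D$ part of $\mathsf x_T^2$ is $\sigma_k^2(H_T^\ell)^{2k}(w_0z_0^{k-1})^{2n_T}$. Set
$$\kappa_\ell=\sigma_k^2(H^\ell_T)^{2k}\big(Q^\ell_{00}(K^\ell_{00})^{k-1}\big)^{n_T}.$$

By Wick's formula, the stages at time $T$ express $g_T$ as a polynomial in the earlier parameters and the defects at time $T$. Let $\lambda_\ell$ be its derivative with respect to the defect of $K^{\ell+1}_{TT}$, at the limiting parameters and zero defects. In the top layer, $\mathsf r_T$ does not involve $z_T$. So (9) gives
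$$\lambda_{L-1}=\tfrac12\mathsf E_L[\mathsf r_T\sigma''(\mathsf h_T)].$$

**The constant $M$.** Evaluate $G_T$ and $\kappa_\ell$ at the limiting parameters. For $s=(\mathsf Z^\ell,\mathsf Y^\ell)_{\ell\le L}\in\mathbb R^{2JL}$, define a homogeneous polynomial $X$ of degree $D$, and its norm $M$, by
$$X(s)=\begin{cases}G_T\big(|\xi_0|^k\,\mathsf Y^1_0(\mathsf Z^1_0)^k\big)^{k^T},&L=1,\\[2pt] \sum_{\ell<L}\lambda_\ell\kappa_\ell\big(\mathsf Y^\ell_0(\mathsf Z^\ell_0)^{k-1}\big)^{2n_T},&L\ge2,\end{cases}\qquad M=\max_{|s|=1}|X(s)|.\tag{12}$$
For example, $L=T=1$, $\sigma(u)=u^2$ and $\xi_0=\xi_1=1$ give $M=16|\eta y_0|^3/27$.

**Lemma E.2 (No cancellation).** *We have $M>0$ for all data outside the zero set of a nonzero polynomial.*

*Proof.* Treat $a_0,\dots,a_{T-1}$ as free variables in (6)–(8). All limiting parameters are then polynomials in $(\xi,a)$. The relation $a_t=\eta(y_t-\bar g_t)$ is triangular, since $\bar g_t$ involves only earlier $a$'s. So the map from the data to $(\xi,a)$ is polynomial and onto. It suffices to find nonzero polynomials in $(\xi,a)$ whose joint nonvanishing implies $X\ne0$; their product with $|\xi_0|^2$ is the required polynomial.

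For $L=1$, take $a_t$ and $\xi_{t+1}^\top\xi_t$ for $t<T$.

For $L\ge2$, the summands of $X$ involve disjoint variables, so it is enough that $\lambda_{L-1}\kappa_{L-1}\ne0$. The factors $K^{L-1}_{00}=q_{L-1}$ and $Q^{L-1}_{00}=\mathbb E\sigma'(\sqrt{q_L}Z)^2$ are positive. By (7), $B^{L-1}_{tt}=\mathsf E_L[\mathsf r_t\sigma''(\mathsf h_t)]$. We must therefore show that none of
$$A^{L-1}_{t+1,t}\quad(0\le t<T),\qquad\mathsf E_L[\mathsf r_t\sigma''(\mathsf h_t)]\quad(1\le t\le T)$$
vanishes identically.

Take all $\xi_t=\xi_0$ and all $a_t=a$, and let $a\to0$. At $a=0$, induction over stages gives $A^\ell=B^\ell=0$ and $K^\ell_{st}=q_\ell$. For $s<t$, (5) gives $\partial_{w_s}\mathsf x_t=A_{ts}\sigma'(z_t)\sigma'(z_s)+O(a^2)$, where the remainder is a polynomial with coefficients $O(a^2)$. Hence $A^\ell_{ts}=a\phi_\ell+O(a^2)$, with
$$\phi_1=q_1,\qquad\phi_{\ell+1}=\phi_\ell\,\mathbb E\sigma'(\sqrt{q_\ell}Z)^2+q_{\ell+1}>0 .$$

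In the top layer all $w_t$ equal one standard Gaussian $w$, independent of $z$, and
$$\mathsf r_t=w+a\sum_{s<t}\sigma(z_s)+O(a^2),\qquad\mathsf h_t=z_t+a\phi_Lw\sum_{s<t}\sigma'(z_s)+O(a^2).$$
Since $\mathsf E_L[w\sigma''(z_t)]=0$ for every covariance of $z$,
$$\mathsf E_L[\mathsf r_t\sigma''(\mathsf h_t)]=at\,\mathbb E\big[(\sigma\sigma''+\phi_L\sigma'\sigma''')(\sqrt{q_L}Z)\big]+O(a^2).$$
The polynomial $\sigma\sigma''$ has even degree and positive leading coefficient. The same is true of $\sigma'\sigma'''$, unless it is zero. As $|\xi_0|\to\infty$ we have $q_L\to\infty$, so the coefficient of $a$ is eventually positive. ∎

### E.2 Reduction to an Independent Sum

The rows $S_i=(S_i^1,\dots,S_i^L)$ are independent standard Gaussian vectors. Put
$$\mathcal X_m=\frac1m\sum_{i=1}^m\big(X(S_i)-\mathbb EX(S_1)\big).$$

**Proposition E.3.** *For $m\ge J$ and $1\le p\le m^{2/D}$, with probability at least $1-Ce^{-p}$,*
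$$\max_{t<T}|g_t-\bar g_t|+|g_T-\bar g_T-\mathcal X_m|\le C(\rho_{D-1}+\rho_D^2).$$

*Proof.* Work on the event of Proposition D.2, intersected with finitely many events from Lemma B.1. The left side is at most $C\rho_D$, so we may assume that $\rho_D$ is below a small constant.

For $L=1$, the only integrand in (8) whose degree can exceed $D-1$ is $\mathsf r_T\mathsf x_T$. For $L\ge2$, the only such integrands are $\mathsf x_T^2$ in the layers $\ell<L$. All other defects are $O(\rho_{D-1})$ by Lemma B.1. By Lemma C.2, everything computed before time $T$ is within $C\rho_{D-1}$ of its limit. In the exceptional defects, the terms of degree below $D$ likewise contribute $O(\rho_{D-1})$.

If $L=1$, then $z^1_0=|\xi_0|Z^1_0$ and $w^1_0=Y^1_0$. The degree-$D$ term of the output defect is $\mathcal X_m$ with $G_T$ replaced by its finite-width value. This replacement costs $O(\rho_D^2)$, and the claim follows.

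Let $L\ge2$, and let $\zeta_\ell$ be the defect of $K^{\ell+1}_{TT}$. By Lemma D.1, $\Delta_0^{\ell,z}=0$ and $\Delta_0^{\ell,w}$ is a multiple of $e_0^\ell$. Since $\rho_D$ is small, $\langle x_0^\ell,x_0^\ell\rangle\ge q_{\ell+1}/2$, so $e_0^\ell$ is parallel to $x_0^\ell=\sigma(z_0^\ell)$. Using $|\Delta^\ell|\le C\sqrt p$, we get
$$z_0^\ell=\Gamma^\ell_{00}Z^\ell_0,\qquad w_0^\ell=\Lambda^\ell_{00}Y^\ell_0+\tau\,\sigma(z_0^\ell),\qquad|\tau|\le C\sqrt{p/m}.$$

Expand the empirical mean of $(w_0z_0^{k-1})^{2n_T}$ in powers of $\tau$. The coefficient of $\tau^j$ is the empirical mean of a polynomial in the seeds, with bounded coefficients and degree at most $D+j(k-1)$. By Lemma B.1, applied to each monomial, a term with $j\ge1$ is at most
$$C\Big(\frac pm\Big)^{j/2}\Big(1+\frac{p^{(D+j(k-1))/2}}m\Big)\le C\sqrt{\frac pm}+C\Big(\frac{p^k}m\Big)^{j/2}\frac{p^{D/2}}m\le C\rho_{D-1}.$$
The last step uses $p^{k+1}\le p^{D/2}\le m$, which holds because $D/2\ge k^2\ge k+1$.

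In the term $j=0$, after subtracting the Gaussian average, we may replace the finite-width $\kappa_\ell$ by its limit at cost $O(\rho_D^2)$. With $P^\ell_i=(Y^\ell_{0,i}(Z^\ell_{0,i})^{k-1})^{2n_T}$, this gives
$$\zeta_\ell=\frac{\kappa_\ell}m\sum_i(P^\ell_i-\mathbb EP^\ell_i)+O(\rho_{D-1}+\rho_D^2).$$
Finally, Taylor expansion of the polynomial that defines $\lambda_\ell$ gives $g_T-\bar g_T=\sum_{\ell<L}\lambda_\ell\zeta_\ell+O(\rho_{D-1}+\rho_D^2)$. ∎

### E.3 The Tail

**Lemma E.4.** *Put $\iota=R^{-1}+R^D/m+\sqrt m/R^{D-1}$. There is $R_0$ such that, for $R_0\le R\le m^{1/D}$ and every $\omega>0$,*
$$\mathbb P\big(\mathcal E_m>(M+\omega+C_\omega\iota)R^D/m\big)\le Ce^{-R^2/2},\qquad\mathbb P\big(\mathcal E_m\ge(M-C\iota)R^D/m\big)\ge ce^{-R^2/2}.$$

*Proof.* Take $R_0$ large enough that $m\ge J$. Proposition E.3 with $p=R^2$ gives $\big|\mathcal E_m-|\mathcal X_m|\big|\le C\iota R^D/m$ outside probability $Ce^{-R^2}$. For large $R_0$ this probability is negligible next to $e^{-R^2/2}$. So it suffices to prove both bounds for $|\mathcal X_m|$.

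*Upper bound.* By homogeneity and Young's inequality,
$$|X(s+s')-X(s)|\le M|s'|^D+C\sum_{j=1}^{D-1}|s|^{D-j}|s'|^j\le(M+\omega)|s'|^D+C_\omega|s|^{D-1}|s'| .$$
For large $C$, the arrays with $|\mathcal X_m|\le Cm^{-1/2}$ and $\sum_i|S_i|^{2D-2}\le Cm$ form a closed set of probability at least $1/2$. By (3), outside probability $e^{-R^2/2}$, the array $S$ is within distance $R$ of this set. Summing the last display over rows and using Cauchy–Schwarz gives $m|\mathcal X_m|\le(M+\omega)R^D+C_\omega R\sqrt m$.

*Lower bound.* Choose a unit vector $s_*$ with $|X(s_*)|=M$. By a Gaussian shift and the symmetry of the unit ball,
$$\mathbb P(|S_1-Rs_*|\le1)\ge e^{-R^2/2}\,\mathbb P(|S_1|\le1).$$
On this event, $|X(S_1)|\ge MR^D-CR^{D-1}$. Independently, by Chebyshev's inequality, $|\sum_{i\ge2}(X(S_i)-\mathbb EX(S_1))|\le C\sqrt m$ with probability at least $1/2$. On both events, $m|\mathcal X_m|\ge MR^D-CR^{D-1}-C\sqrt m$. ∎

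**Proof of Theorem 4.2.** By Lemma E.2 we may assume $M>0$. Put $u=(m\varepsilon)^{2/D}$ and $\chi=u/(m\varepsilon^2)$. For a fixed $M'>0$, choose $R$ by $R^D=m\varepsilon/M'$. Then
$$\iota\le C_{M'}\big(u^{-1/2}+\varepsilon+\chi^{1/2}\big).$$
Since $\varepsilon\le1$, we have $\chi\ge u^{1-D/2}$. As $D>2$, small $\chi$ forces large $u$. So when $\varepsilon$ and $\chi$ are small, $\iota$ is small and $R_0\le R\le m^{1/D}$.

(a) Take $M'=M/2$. There are $\varepsilon_0,\chi_0\in(0,1)$ such that $M-C\iota>M'$ whenever $\varepsilon\le\varepsilon_0$ and $\chi\le\chi_0$. In that case $I(m,\varepsilon)=u$, and Lemma E.4 gives $\mathbb P(\mathcal E_m>\varepsilon)\ge ce^{-Cu}$. If $\chi>\chi_0$, then $I(m,\varepsilon)\ge\chi_0m\varepsilon^2$, and Lemma E.1 applies.

(b) The hypotheses say that $\varepsilon_m\to0$ and $\chi\to0$. Hence $\iota\to0$ and $u\to\infty$. Use the first bound of Lemma E.4 with $M'=M+2\omega$, and the second with $M'=M-\omega$, where $0<\omega<M$. Every limit point of $u^{-1}\log\mathbb P(\mathcal E_m>\varepsilon_m)$ then lies between $-\frac12(M-\omega)^{-2/D}$ and $-\frac12(M+2\omega)^{-2/D}$. Let $\omega\downarrow0$. ∎

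## F Uniformity in the Data, and All Confidence Levels

**Proof of Corollary 4.5.** We may assume $\varepsilon\ge m^{-1/2}$, since the claim is otherwise trivial. Outside probability $Ce^{-m}$, every initial weight is at most $2\sqrt m$ in absolute value. The outputs are obtained by a bounded number of matrix operations and coordinatewise applications of $\sigma$ and $\sigma'$. On this event they are therefore $Cm^{C_1}$-Lipschitz in $(\xi_\alpha,y_\alpha,\eta_\alpha)_\alpha$, for some constant $C_1$. The limiting outputs are $C$-Lipschitz by the argument of Lemma C.2.

Take a net of the parameter set with mesh $cm^{-C_1-1/2}$. It has at most $Cm^C$ points, and $\mathcal E_m$ changes by at most $\varepsilon/2$ on moving to the nearest one. Apply Theorem 4.1 with tolerance $\varepsilon/2$ at each point and take a union bound. The term $Ce^{-m}$ is absorbed because $I(m,\varepsilon)\le m$. ∎

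**The bound (1) for every $\delta$.** In the three models of Anonymous (2026), the output has degree at most $3$ in the weights, and one update has degree at most $5$. So $F=g_t-\bar g_t$ is a Gaussian polynomial of degree at most $q=3\cdot5^T$. Hypercontractivity states that $\|F\|_{L^r}\le(r-1)^{q/2}\|F\|_{L^2}$ for $r\ge2$ (Janson, 1997, Chapter 5). With the Paley–Zygmund inequality, it gives
$$\mathbb P\big(|F|\ge\tfrac12\|F\|_{L^2}\big)\ge\tfrac9{16}\,9^{-q}.$$
Compare this with Theorem 4.1 at $\varepsilon=C'm^{-1/2}$, for a large constant $C'$. It follows that $\|F\|_{L^2}\le2C'm^{-1/2}$ for $m\ge C'^2$. For the finitely many smaller widths, $\|F\|_{L^2}$ is bounded uniformly over bounded data.

Markov's inequality with $r=2+\log((T+1)/\delta)$ and a union bound over $t$ now give, for all $m$ and all $\delta\in(0,1)$,
$$\mathcal E_m\le Cm^{-1/2}\log^{q/2}(e/\delta)$$
with probability at least $1-\delta$. Since $q/2<a_T$, Theorem 4.1 implies (1) over its whole range, with a smaller exponent and no $\log m$ factor.
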